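# Independent Steering of Identical Robots by One Shared Direction: A Sharp Threshold for SO(3) Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one shared direction can control the individual positions of identical constant-speed robots that align with it on $\mathrm{SO}(3)$. The robots start with pairwise distinct attitudes, none a half turn from the reference, and the direction turns at a rate of at most $W$. For the logarithmic controller with gain $k$, the answer changes at $W=\pi k$. Below this value, relative positions can change only by a bounded amount, and at this value only sublinearly in time. Above it, a direction signal computed from the full state of the swarm takes any number of robots exactly through independent waypoints. The guaranteed speed does not depend on the number of robots, and it approaches at least $\pi/4$ of their forward speed as $W/k$ grows. The time between waypoints must exceed a swarm-dependent value, which we do not estimate. For a general class of proportional laws, exact position control holds at a swarm-dependent speed whenever $W$ exceeds the robots' maximal turn rate. Above the threshold, the alignment signal can therefore create the deployment needed for source seeking, even from degenerate initial positions.

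**Keywords:** Multi-agent systems, Attitude Control, Controllability, Broadcast Control, Source Seeking

## 1. Introduction

Fixed-wing aircraft that follow a plume, underwater vehicles that search for a vent, and swimming cells guided by a magnetic field all move at a nearly constant speed and are steered only by turning. The simplest way to command many of them is to announce one direction and let each individual align with it. In source seeking, that direction is estimated from field readings taken across the swarm, so the spatial deployment acts as the sensor (Acuaviva et al., 2024). It is then essential to know what a shared direction can do to the deployment.

Bautista and García de Marina (2025) study this architecture in 3D with the logarithmic controller on $\mathrm{SO}(3)$ of Bullo and Murray (1995). They give gain conditions intended to keep an initially non-degenerate deployment non-degenerate. They also remark that a common reference preserves the formation even when it varies too fast to be tracked. How to obtain a suitable deployment is left as an assumption, and the related shaping methods give each robot its own input (Chen et al., 2025; Chen and García de Marina, 2026).

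Independent motion under a common input is usually obtained by making the robots differ. The closest work is that of Becker et al. (2013), who steer planar constant-speed cells to separate goals with one rotating field, provided their turning time constants are distinct. Parameter differences also underlie Becker and Bretl (2012), Diller et al. (2013), and the control above the step-out frequency of Mahoney et al. (2014). Azuma et al. (2013) use random local moves instead. For identical deterministic systems, Kuritz et al. (2019) control the phases of oscillators, and Agrachev and Sarychev (2020) prove that finite ensembles are controllable for generic driftless systems. These results do not cover a prescribed alignment law with forward drift and a bounded reference rate.

In this paper, we show that no physical difference between the robots is needed. Distinct initial attitudes suffice, provided none is a half turn from the reference. Our results are the following.

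1. For every proportional law in the class of Section 2.1, the shared direction controls all $3N$ position coordinates exactly once it may turn faster than the robots can. This threshold is sharp for laws that increase up to their peak, when the initial errors lie below the peak angle (Theorem 9).
2. For the logarithmic law above its threshold, the robots can follow $N$ independent paths forever with bounded error, at a speed independent of $N$ (Theorem 10). The error bound depends on the swarm.
3. This uniform speed depends on the law. For the sine law, the speed is $O(N^{-1/2})$ (Proposition 12).

In particular, the remark on fast references is false above the threshold, and there the deployment assumption can be met by alignment alone. Each robot uses only its own attitude and the reference. The signal itself is computed centrally from the exact state, and the robots are points whose collisions are ignored.

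Section 2 presents the model and states the problem. Section 3 treats slow references, develops the manoeuvres available to fast ones, and proves the main theorems. Section 4 gives applications and examples, and Section 5 concludes.

## 2. Preliminaries and Problem Statement

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The hat map is defined by $u^\wedge v=u\times v$, and $\vee$ is its inverse. For $d\in(\mathbb R^3)^N$ and $F\in\mathrm{SO}(3)$, we write $\|d\|_\infty=\max_i\|d_i\|$ and $Fd=(Fd_i)_i$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Robot Kinematics and Alignment Laws

Consider $N\ge2$ robots with positions $p_i$, attitudes $R_i$ and forward speed $s>0$. They share a reference attitude $R_d$, and

$$\dot p_i=sR_ie_1,\qquad \dot R_i=R_i\Omega_i,\qquad \dot R_d=R_d\,\omega^\wedge. \tag{1}$$

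The attitude error $E_i=R_d^\top R_i$ has angle $\theta_i\in[0,\pi]$ and unit axis $n_i$. Every robot applies the same law

$$\Omega_i=-g(\theta_i)\,n_i^\wedge. \tag{2}$$

The *profile* $g$ is the restriction to $[0,\pi]$ of a smooth odd function, with $g'(0)>0$ and $g>0$ on $(0,\pi)$. The maximal turn rate of a robot is $\bar g=\max g$. We say that $g$ *peaks at* $\theta^*$ if $g(\theta^*)=\bar g$ and $g'>0$ on $[0,\theta^*)$.

The *logarithmic law* $\Omega_i=-k\log E_i$ has $g(\theta)=k\theta$ and peaks at $\pi$. The *sine law* $g(\theta)=k\sin\theta$, based on the error vector of Lee et al. (2010), peaks at $\pi/2$.

An input $\omega$ is *admissible* if it is piecewise continuous and

$$\omega^\top e_1=0,\qquad \|\omega\|\le W. \tag{3}$$

The shared direction $m_d=R_de_1$ then satisfies $\|\dot m_d\|=\|\omega\|$ and $\omega=e_1\times R_d^\top\dot m_d$. Thus, given $R_d(0)$, the direction $m_d$ is the only signal.

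### 2.2 Error Dynamics

Represent an error by the unit quaternion $q=\cos(\theta/2)+n\sin(\theta/2)$, with real part $q_0\ge0$ and vector part $\vec q$. Define $A$ by $g(\theta)=2A(\cos(\theta/2))\sin(\theta/2)$. Since $g$ is smooth and odd, $A$ is smooth on $[0,1]$. It is positive on $(0,1]$. Equations (1) and (2) give

$$\dot q=A(q_0)(1-q_0q)-\tfrac12\,\omega q. \tag{4}$$

If $g(\pi)>0$, the law is discontinuous on $\Sigma=\{\theta=\pi\}$. We call a motion *regular* if, whenever a robot lies on $\Sigma$, the one-sided limits of $\omega$ satisfy $|\omega^\top n_i|>g(\pi)$. When $g(\pi)=0$, every motion counts as regular.

A regular motion meets $\Sigma$ transversally and at isolated times. It is therefore unique in both time directions. It also remains regular, and varies continuously, under small changes of the initial state and uniformly small changes of the input (Filippov, 1988, Chapter 2). All motions constructed below are regular.

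A *configuration* is a tuple $E=(E_1,\dots,E_N)$. It is *separated* if its entries are pairwise distinct and lie off $\Sigma$. We say that $E$ *approaches* $E'$, written $E\rightsquigarrow E'$, if every neighbourhood of $E'$ can be reached from $E$ by a regular motion with an admissible input. An input that takes $E$ into an open set does the same for a neighbourhood of $E$. Hence the relation $\rightsquigarrow$ is transitive.

### 2.3 Problem Formulation

Let $p=(p_1,\dots,p_N)$ and $p_{ij}=p_i-p_j$, and let $p_c$ be the centroid. The *deployment* $x$ consists of the vectors $x_i=p_i-p_c$, and its covariance is $P(x)=\frac1N\sum_ix_ix_i^\top$.

**Definition.** The swarm is *steerable at speed* $c>0$ from a given initial state if there is a $T_0$ with the following property. For all $T\ge T_0$ and all $\|d\|_\infty\le c$, some admissible input yields a regular motion with $p(T)=p(0)+Td$.

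A steerable swarm can be placed exactly at any $N$ target points, in a time linear in the largest distance to be covered.

**Problem.** For a separated initial configuration, determine the values of $W$ for which the swarm is steerable, and whether the speed can be chosen independently of $N$.

**Remark.** Distinct attitudes are necessary, since two robots with the same attitude keep the same velocity. Robots commanded individually could not exceed $c=s$.

## 3. Steering the Swarm Through the Shared Direction

### 3.1 Synchronization Under Slow References

We begin with a contraction estimate in the spirit of Lohmiller and Slotine (1998). It does not require $\omega^\top e_1=0$. It also covers a common feed-forward term, in which case $\omega$ denotes the part of the reference rate that is not fed forward.

**Proposition 1.** *Suppose that $g$ peaks at $\theta^*$, that $\theta_i(0)<\theta^*$ for all $i$, and that $\|\omega\|\le W\le\bar g$. Then $\|p_{ij}(t)-p_{ij}(0)\|=o(t)$ as $t\to\infty$, uniformly over the inputs.*

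*If $W<\bar g$, take $r\in(0,\theta^*)$ with $g(r)\ge W$ and $r\ge\max_i\theta_i(0)$. Let $\lambda>0$ be the infimum of $\min\{g'(\theta),\tfrac12g(\theta)\cot(\theta/2)\}$ over $(0,r]$. Then, for all $t\ge0$,*

$$\|p_{ij}(t)-p_{ij}(0)\|\le\frac{2s}{\lambda}\big(\theta_i(0)+\theta_j(0)\big). \tag{5}$$

*Proof.* The real part of (4) gives $\dot\theta_i\le W-g(\theta_i)$. Since $\bar g-g(\theta)\le C(\theta^*-\theta)$ on $[0,\theta^*]$, no robot reaches $\theta^*$. If $W<\bar g$, none exceeds $r$.

Fix two robots, and put $\beta_i=\theta_i/2$, $g_i=g(\theta_i)$, $\nu=n_i^\top n_j$ and $S=\langle q_i,q_j\rangle$. Left multiplication by $\omega$ is skew-symmetric, so the input cancels in $\dot S$. We obtain

$$1-S=1-\cos(\beta_i-\beta_j)+(1-\nu)\sin\beta_i\sin\beta_j,$$

$$2\dot S=(g_i-g_j)\sin(\beta_i-\beta_j)+(1-\nu)\big(g_i\cos\beta_i\sin\beta_j+g_j\cos\beta_j\sin\beta_i\big). \tag{6}$$

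Both terms in (6) are non-negative. Moreover, $\|\dot p_{ij}\|\le2s\|q_i-q_j\|$ and $\|q_i-q_j\|^2=2(1-S)$.

Let $W<\bar g$. The definition of $\lambda$ and the inequality $y\sin y\ge1-\cos y$ for $|y|\le\pi/2$ give $\dot S\ge\lambda(1-S)$. Therefore $\|q_i-q_j\|\le(\beta_i(0)+\beta_j(0))e^{-\lambda t/2}$, and integration proves (5).

For $W\le\bar g$, fix $\epsilon>0$ and consider the compact set of pairs with $\theta_i,\theta_j\le\theta^*$ and $S\le1-\epsilon$. On this set, the right side of (6) is continuous and vanishes only if $\theta_i=\theta_j=\theta^*=\pi$. By (4),

$$2\frac{\mathrm d}{\mathrm dt}(\cos\beta_i+\cos\beta_j)\ge g_i\sin\beta_i+g_j\sin\beta_j-\bar g\|\vec q_i+\vec q_j\|.$$

At the zeros of (6), this lower bound equals $\bar g(2-\|n_i+n_j\|)>0$. Hence, for a large constant $\Gamma$, the bounded function $\Gamma S+\cos\beta_i+\cos\beta_j$ grows at a uniformly positive rate on the compact set. The pair leaves the set within a time independent of the input, and it cannot return because $S$ is non-decreasing. Thus $\dot p_{ij}\to0$ uniformly over the inputs. ∎

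### 3.2 Planar Motions Under Fast References

In Sections 3.2–3.4 we assume $W>\bar g$. An *axis* is a unit vector $a\perp e_1$. Put $f=a\times e_1$ and write

$$q=z+\eta,\qquad z=\rho\big(\cos\tfrac\phi2-a\sin\tfrac\phi2\big),\qquad \eta\perp a,\qquad \rho=\sqrt{1-\|\eta\|^2}.$$

We call $\phi\in\mathbb T$ the *lag*. For $\rho>0$, the set $\Sigma$ is given by $\phi=\pi$. Extend $g$ to an odd function on $\mathbb T$, with a jump at $\pi$ if $g(\pi)>0$.

For the input $\omega=wa+vf$ and $|\phi|<\pi$, equation (4) splits into

$$\dot z=A(q_0)(1-q_0z)-\tfrac w2az-\tfrac v2f\eta,\qquad \dot\eta=-A(q_0)q_0\eta-\tfrac w2a\times\eta-\tfrac v2fz. \tag{7}$$

The $a$-component of $\dot zz^{-1}$ is $-\dot\phi/2$, and $\rho=1+O(\|\eta\|^2)$. Thus, for small $\eta$,

$$\dot\phi=w-g(\phi)+O\big(\|\eta\|^2+|v|\|\eta\|\big),\qquad \frac{\mathrm d}{\mathrm dt}\|\eta\|\le-A(q_0)q_0\|\eta\|+\frac{|v|}2. \tag{8}$$

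A configuration is *planar about* $a$ if all the $\eta_i$ vanish and the lags are pairwise distinct. When $v=0$ it stays planar, and its lags follow the flow $\Phi_w^t$ of $\dot\phi=w-g(\phi)$. For $|w|>\bar g$, all orbits of this flow have the same period

$$\ell_w=\int_{-\pi}^{\pi}\frac{\mathrm d\phi}{|w|-g(\phi)}.$$

This period is continuous and decreasing in $|w|$. It tends to $0$ as $|w|\to\infty$. Since $g$ is Lipschitz on $[0,\pi]$, it tends to $\infty$ as $|w|\downarrow\bar g$.

A *lap with rate* $w$ is a time interval of length $\ell_w$ on which $\omega=wa+v(t)f$. The next result shows that laps preserve the lags up to second order, however many are performed.

**Lemma 2.** *For each compact interval $\mathcal I\subset(\bar g,W)$ there are $C,\delta_0>0$ with the following property. Consider a finite or infinite sequence of laps about one axis, with rates satisfying $|w|\in\mathcal I$. Let $v_m$ be the supremum of $|v|$ on lap $m$, and suppose that each robot satisfies*

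$$\delta^2:=\|\eta(0)\|^2+\sum_mv_m^2\le\delta_0^2.$$

*Then the input is admissible, the motion is regular, and at all times*

$$\|\eta(t)\|\le C\delta,\qquad|\phi(t)-\phi^0(t)|\le C\delta^2.$$

*Here $\phi^0$ solves $\dot\phi^0=w-g(\phi^0)$ with $\phi^0(0)=\phi(0)$. For an infinite sequence, the states at the ends of the laps converge to a state with $\eta=0$.*

*Proof.* Let $\eta_m$ be the value of $\eta$ at the start of lap $m$, and suppose that $\delta_m=\|\eta_m\|+v_m$ is small. By (8), $\|\eta\|\le C\delta_m$ during the lap. The input is then admissible, and on $\Sigma$ we have $|\omega^\top n|=|w|+O(\delta_m^2)>g(\pi)$.

The function $\Theta_w(\phi)=\int_0^\phi\mathrm dy/(w-g(y))$ is bi-Lipschitz on $\mathbb R$, and (8) gives $\frac{\mathrm d}{\mathrm dt}\Theta_w(\phi)=1+O(\delta_m^2)$. So the lag stays within $C\delta_m^2$ of the planar orbit through its value at the start of the lap. That orbit closes at the end of the lap.

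The robot therefore spends a time bounded below in $|\phi|\le1$, where $A(q_0)q_0$ is bounded below by a positive constant. By (8), there is a constant $\gamma<1$ such that

$$\|\eta_{m+1}\|\le\gamma\|\eta_m\|+Cv_m.$$

For small $\delta_0$, induction shows that every $\delta_m$ is small, and $\sum_m\delta_m^2\le C\delta^2$. The changes of the lag over successive laps are thus summable, with total at most $C\delta^2$. Since the planar flow is uniformly Lipschitz within a lap, all the claims follow. ∎

This stability allows us to turn the reference while leaving the configuration almost unchanged.

**Lemma 3.** *Fix $w\in(\bar g,W)$ and an axis $a$. For $\xi\perp a$ with $\|\xi\|\le\pi$ and $M\ge1$, there is a sequence of $2M$ laps with rates $\pm w$ that multiplies $R_d$ on the right by a rotation within $C/M$ of $\exp(\xi^\wedge)$. The input is continuous in $\xi$, and $\sum_mv_m^2\le C/M$.*

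*Proof.* Put $\ell=\ell_w$ and $f_t=\exp(wta^\wedge)f$. Perform $M$ laps with rate $w$ and $v(t)=2\xi^\top f_t/(M\ell)$, followed by $M$ laps with rate $-w$ and $v=0$. The bound on $\sum_mv_m^2$ is immediate.

During the first half, write $R_d(t)=R_d(0)Q(t)\exp(wta^\wedge)$. Then

$$\dot Q=\frac1{M\ell}Q\,(\xi+\zeta(t))^\wedge,\qquad\zeta(t)=(2f_tf_t^\top-I)\xi.$$

The function $\zeta$ is periodic with zero mean, so it has a bounded primitive. Integrating the derivative of $Q(t)\exp(-t\xi^\wedge/(M\ell))$ by parts gives $Q(M\ell)=\exp(\xi^\wedge)+O(1/M)$. The second half cancels the factor $\exp(wM\ell a^\wedge)$. ∎

We next bring an arbitrary separated configuration close to a planar one. Define

$$\kappa_i=K(\theta_i)n_i,\qquad K(\theta)=\theta\exp\int_0^\theta\Big(\frac{g'(0)}{g(y)}-\frac1y\Big)\mathrm dy.$$

The function $K$ is strictly increasing on $[0,\pi)$, so the $\kappa_i$ are distinct. For the logarithmic law, $\kappa_i=\log(E_i)^\vee$.

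**Lemma 4.** *Every separated configuration approaches a planar one. If the numbers $-a^\top\kappa_i$ are distinct for an axis $a$, the planar configuration can be chosen about $a$, with lags in $(-\pi,\pi)$ ordered like these numbers.*

*Proof.* Hold $\omega=0$ for a time $t$, and put $\epsilon=e^{-g'(0)t}$. The axes $n_i$ are constant and $K(\theta_i)$ is multiplied by $\epsilon$. Hence

$$\log(E_i(t))^\vee=\epsilon\kappa_i+o(\epsilon),\qquad\phi_i=-\epsilon a^\top\kappa_i+o(\epsilon),\qquad\|\eta_i\|=O(\epsilon).$$

Now repeat laps about $a$ with $v=0$. By Lemma 2, the $\eta_i$ tend to zero and the lags change by $O(\epsilon^2)$. For small $\epsilon$, this proves the second claim.

A suitable axis exists unless some difference $\kappa_i-\kappa_j$ is parallel to $e_1$. In that case, insert the following manoeuvre after the hold. Take a small smooth bump function $\varphi\ge0$ on $[0,1]$ that vanishes at both ends, and apply $\omega=(\dot\varphi+g(\varphi))e_3$.

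This input takes $E=I$ back to $I$, with lag $\varphi(t)$ along the way. By (7) and (8), the derivative $L$ of its flow map at $I$ scales the $e_3$-component by a positive number. On $e_3^\perp$, it is a positive multiple of the rotation by $-\beta/2$, where $\beta=\int_0^1g(\varphi)\,\mathrm dt$.

Scaling $\varphi$ makes $\beta$ take every small positive value. Each vector $L(\kappa_i-\kappa_j)$ is parallel to $e_1$ for at most one such value. Avoid these values and repeat the first argument with $L\kappa_i$ in place of $\kappa_i$. ∎

### 3.3 Rearranging the Lags

Let $\mathcal G$ be the group of homeomorphisms of $\mathbb T$ generated by the maps $\Phi_w^t$, with $w\in(\bar g,W)$ and $t\in\mathbb R$. Because these flows are periodic, negative times can be replaced by positive ones, a standard device in geometric control (Jurdjevic, 1997). So every element of $\mathcal G$ can be applied to the lags of a planar configuration by a regular motion.

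**Lemma 5.** *(a) Every shift $\phi\mapsto\phi+\beta$ is a uniform limit of elements of $\mathcal G$.*

*(b) For distinct lags $\phi_1,\dots,\phi_N$, the vectors $(e^{-\mathrm iH(\phi_i)})_i$, with $H\in\mathcal G$, span $\mathbb C^N$.*

*Proof.* (a) Take $\bar g<w'<w<W$ and $H_h=\Phi_{w'}^{-h}\circ\Phi_w^h$ with $h>0$. Working on $\mathbb R$, we have

$$\Theta_{w'}(H_h(\phi))-\Theta_{w'}(\phi)=\int_0^h\frac{w-w'}{w'-g(\Phi_w^t\phi)}\,\mathrm dt.$$

Thus $H_h(\phi)-\phi$ lies between two positive multiples of $h$. It equals $(w-w')h+O(h^2)$ unless $\phi$ is within $O(h)$ of $\pi$ modulo $2\pi$. For $\beta>0$, iterate $H_h$ a total of $m$ times with $h=\beta/(m(w-w'))$. Only a bounded number of steps are exceptional, so the result is $\phi+\beta+O(1/m)$, uniformly in $\phi$.

(b) Suppose that $\sum_ic_ie^{-\mathrm iH(\phi_i)}=0$ for all $H\in\mathcal G$.

If $g(\pi)>0$, take $H=\Phi_w^t$. When robot $j$ crosses $\pi$, no other robot does, and the time derivative of the sum jumps by $2\mathrm i\,g(\pi)c_j$. Hence $c_j=0$.

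If $g(\pi)=0$, then $g$ is Lipschitz on $\mathbb T$. The identity extends to the uniform closure of $\mathcal G$, which is closed under composition and contains the shifts. The map $\Phi_w^h$ followed by the shift by $-wh$ is $\phi\mapsto\phi-hg(\phi)+O(h^2)$. By convergence of Euler's scheme, the closure also contains $\Phi_0^t$ for all $t\ge0$.

As $t\to\infty$, this flow fixes $\pi$ and sends every other lag to $0$. Shifting first so that no lag equals $\pi$ gives $\sum_ic_i=0$. Shifting first so that $\phi_j=\pi$ gives $\sum_{i\ne j}c_i-c_j=0$. Hence $c_j=0$. ∎

Planar motions preserve the cyclic order of the robots. For the logarithmic law, a short excursion out of the plane changes that order. The mechanism resembles phase resetting of oscillators (Winfree, 1980).

**Lemma 6.** *For the logarithmic law, any two planar configurations approach each other.*

*Proof.* *Same axis and same cyclic order.* Let $\Delta_1,\dots,\Delta_N$ be the gaps between cyclically consecutive lags, and let $\Delta'$ be the vector of target gaps. Using Lemma 5(a), shift the lags so that $\pi$ lies inside gap $j$. Then hold $\omega=0$ for a time $t_j$. All lags, taken in $(-\pi,\pi)$, are multiplied by $e^{-kt_j}$. Therefore

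$$\Delta\mapsto e^{-kt_j}\Delta+2\pi(1-e^{-kt_j})\mathbf 1_j,$$

where $\mathbf 1_j$ is the $j$-th coordinate vector. Do this for $j=1,\dots,N$, choosing

$$1-e^{-kt_j}=\frac{\Delta_j'}{\Delta_1'+\dots+\Delta_j'}\qquad(j\ge2).$$

As $t_1\to\infty$, the resulting gaps tend to $\Delta'$. A final shift gives the target.

*Changing the axis.* Shift so that all lags lie in $(-\pi,\pi)$. Then $\kappa_i=-\phi_ia$. By Lemma 4, we can pass to any axis $a'$ with $a^\top a'>0$ and keep the order of the lags. At most three such steps reach any axis.

*Changing the order.* Suppose that $-\pi<\phi_1<\dots<\phi_N<\pi$, and apply $\omega=Wf$ for a short time $h$. Equation (7) gives $f^\top\eta_i=-\frac12Wh\cos(\phi_i/2)+O(h^2)$. Since $\kappa_i=\theta_i\vec q_i/\sin(\theta_i/2)$, it follows that

$$-a^\top\kappa_i=\phi_i+O(h),\qquad-f^\top\kappa_i=Wh\,\alpha(\phi_i)+O(h^2),$$

where $\alpha(\phi)=(\phi/2)\cot(\phi/2)$. For the axis $a'$ along $f+\mu Wha$, the numbers $-a'^\top\kappa_i$ are thus a common positive multiple of

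$$\alpha(\phi_i)+\mu\phi_i+O(h).$$

The function $\alpha$ is strictly concave on $(-\pi,\pi)$, since its non-constant Taylor terms are all negative multiples of even powers. Among the chords joining the points $(\phi_i,\alpha(\phi_i))$, the one from $N-1$ to $N$ therefore has strictly the smallest slope. Choose $-\mu$ above this slope and below all the others. For small $h$, Lemma 4 yields a planar configuration in which only robots $N-1$ and $N$ have exchanged places.

A preliminary shift makes any cyclically adjacent pair the last pair. These exchanges generate all cyclic orders, and the first two steps finish the proof. ∎

### 3.4 From Mean Velocities to Exact Positions

A *cycle* is a lap with rate $w>\bar g$ followed by a lap with rate $-w$, both with $v=0$. It restores $R_d$ and every planar configuration, but it displaces the robots. If a cycle starts with $R_d=F$, a robot with lag $\phi$ and $\eta=0$ has mean velocity $Fb_w(\phi)$. Here $b_w(\phi)\in a^\perp$ is continuous in $\phi$.

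We identify $a^\perp$ with $\mathbb C$ through $e_1\mapsto1$ and $f\mapsto\mathrm i$. For a planar configuration $Z$, we write $B_w(Z)=(b_w(\phi_i))_i\in(\mathbb R^3)^N$.

**Lemma 7.** *For each $\phi$, the function $w\mapsto b_w(\phi)$ is real analytic on $(\bar g,\infty)$, and*

$$|b_w(\phi)-se^{-\mathrm i\phi}|\le\tfrac12s\bar g\,\ell_w. \tag{9}$$

*Proof.* Measured in the frame $F$, the heading angle $\psi$ starts at $-\phi$ and has derivative $g$ evaluated at the current lag. It returns to $-\phi$ at time $2\ell_w$. Hence $|\psi(t)+\phi|\le\bar g\min\{t,2\ell_w-t\}$, and averaging proves (9).

Using the lag as the variable of integration gives

$$2\ell_wb_w(\phi)=s\int_\phi^{\phi+2\pi}\Big(\frac{e^{\mathrm i\psi_+(y)}}{w-g(y)}+\frac{e^{\mathrm i\psi_-(y)}}{w+g(y)}\Big)\mathrm dy,$$

where

$$\psi_+(y)=-\phi+\int_\phi^y\frac g{w-g},\qquad\psi_-(y)=\psi_+(\phi+2\pi)+\int_y^{\phi+2\pi}\frac g{w+g}.$$

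These integrals, and the one defining $\ell_w$, are holomorphic for $\operatorname{Re}w>\bar g$. ∎

The manoeuvres obtained so far are approximate. The following result combines them into exact position control.

**Proposition 8.** *Fix $w\in(\bar g,W)$, a compact set $\mathcal K$ of configurations, and planar configurations $Z_1,\dots,Z_{n+1}$ such that*

$$E\rightsquigarrow Z_1\rightsquigarrow\dots\rightsquigarrow Z_{n+1}\qquad\text{for all }E\in\mathcal K.$$

*Suppose that, for some rotations $F_r$, the convex hull of the vectors $V_r=F_rB_w(Z_r)$, $r\le n$, contains the ball $\{\|d\|_\infty\le c'\}$. Let $0<c<c'$, and let $U$ be a neighbourhood of $Z_{n+1}$.*

*Then there is a $T_0$ with the following property. For every state with $E(0)\in\mathcal K$, every $T\ge T_0$ and every $\|d\|_\infty\le c$, some admissible input yields a regular motion with $p(T)=p(0)+Td$ and $E(T)\in U$.*

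*Proof.* We build a family of inputs, indexed by a small vector $h$, whose mean velocity is close to $d+h$. A fixed-point argument then removes the error.

*Step 1: the nominal plan.* Write $d=\sum_r\lambda_rV_r$ with $\lambda_r\ge0$ and $\sum_r\lambda_r=c/c'$. Put $\mu_0=(1-c/c')/n$ and $\mu_r=\lambda_r+\mu_0$, so that $\sum_{r=1}^n\mu_r=1$.

The $V_r$ span $(\mathbb R^3)^N$, so there are linear functions $u_r$ with $\sum_ru_r(h)V_r=h$. Fix $\varrho>0$, independent of $d$, such that $|u_r(h)|\le\mu_0$ whenever $\|h\|_\infty\le\varrho$. On this ball, the angles

$$\chi_r(h)=\arccos\frac{\lambda_r+u_r(h)}{\mu_r}$$

are continuous, and

$$\sum_r\mu_r\cos\chi_r(h)\,V_r=d+h. \tag{10}$$

Let $a_r$ be the axis of $Z_r$, and set $F_r^\pm=F_r\exp(\pm\chi_ra_r^\wedge)$. Stage $r$ of the plan has three parts:

1. Transfer the configuration to a neighbourhood of $Z_r$.
2. Turn $R_d$ to $F_r^+$ and perform $J_r$ cycles.
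3. Turn $R_d$ to $F_r^-$ and perform $J_r$ more cycles.

Since the entries of $B_w(Z_r)$ are orthogonal to $a_r$, the nominal mean velocity over these cycles is $\cos\chi_r\,V_r$. After stage $n$, we perform one extra lap to adjust the total time, and then transfer to $U$.

*Step 2: the transfers.* Put $\ell=\ell_w$ and $\mathcal I=[w_1,w]$, where $\ell_{w_1}=5\ell$. Choose $\epsilon_0>0$ so that errors of at most $\epsilon_0$ in $R_d$ and in each $E_i$ change each velocity by at most $\varrho/2$.

We choose neighbourhoods backwards, starting from $U_{n+1}=U$. Given $U_{r+1}$, fix an input that carries a neighbourhood $U_r'$ of $Z_r$ into $U_{r+1}$. By Lemma 2, $Z_r$ has a smaller neighbourhood $U_r$ with the following property. Any sequence of laps about $a_r$ that starts in $U_r$, has rates with $|w|\in\mathcal I$, and has sufficiently small $\sum_mv_m^2$ ends in $U_r'$. It also stays within $\epsilon_0$ of the planar motion from $Z_r$.

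By compactness, finitely many inputs suffice to carry $\mathcal K$ into $U_1$. None of these choices depends on $T$, $d$ or $h$.

*Step 3: the turns.* Each transfer multiplies $R_d$ on the right by a fixed rotation, and cycles restore $R_d$. A rotation about any fixed vector is conjugate to a rotation about $f=a_r\times e_1$. So every nominal turn in stage $r$ has the form

$$G_1\exp(\chi f^\wedge)\,G_2\exp(\chi'f^\wedge)\,G_3.$$

The $G_j$ do not depend on $h$, and $\chi,\chi'\in[-\pi,\pi]$ are continuous in $h$. By Euler angles, each $G_j$ is a product of three rotations about $e_1$, $f$ and $e_1$. The turn is therefore a product of eleven factors of the kind treated in Lemma 3.

Realize all factors with one common $M$. Since distance on $\mathrm{SO}(3)$ is bi-invariant, the errors in $R_d$ add up to $O(n/M)$. Fix $M$ so large that this total is below $\epsilon_0$ and the smallness conditions of Step 2 hold.

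*Step 4: timing and exactness.* The transfers and turns take a total time that is bounded independently of $T$, $d$ and $h$. For large $T$, choose an integer $J$ such that they and $2J$ cycles leave a remaining time in $[\ell,5\ell]$. Fill this time with the extra lap, using a suitable rate in $\mathcal I$ and $v=0$. Choose integers $J_r\ge0$ with $\sum_rJ_r=J$ and $|J_r-\mu_rJ|\le1$.

By (10), the actual motion satisfies

$$\frac{p(T)-p(0)}T=d+h+\mathcal E(h),\qquad\|\mathcal E(h)\|_\infty\le\frac\varrho2+\frac CT.$$

The switching times do not depend on $h$, the input depends continuously on $h$, and all the motions are regular. Hence $\mathcal E$ is continuous. For $T\ge2C/\varrho$, the map $-\mathcal E$ sends the ball $\|h\|_\infty\le\varrho$ into itself. Brouwer's theorem gives an $h$ with $h+\mathcal E(h)=0$, and the corresponding input has the required properties. ∎

### 3.5 The Threshold and the Uniform Speed

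We can now solve the problem of Section 2.3.

**Theorem 9 (Sharp threshold).** *Consider $N\ge2$ robots governed by (1) and (2), with arbitrary initial positions and a separated initial configuration.*

1. *If $W>\bar g$, the swarm is steerable at some positive speed, which may depend on $N$ and on the initial configuration.*
2. *If $g$ peaks at $\theta^*$, all $\theta_i(0)<\theta^*$, and $W\le\bar g$, the swarm is not steerable at any positive speed. If in addition $W<\bar g$, its relative positions satisfy (5).*

*In particular, under the logarithmic law the swarm is steerable if and only if $W>\pi k$.*

*Proof.* Part 2 follows from Proposition 1.

For part 1, Lemma 4 gives a planar $Z$ with $E(0)\rightsquigarrow Z$. Let $a$ be its axis and $\phi_i$ its lags. By Lemma 5(b), there are $H_1,\dots,H_N\in\mathcal G$ with $\det[e^{-\mathrm iH_l(\phi_i)}]_{i,l}\ne0$. By Lemma 7, the function

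$$w\mapsto\det[b_w(H_l(\phi_i))]_{i,l}$$

is analytic on $(\bar g,\infty)$ and has a non-zero limit at infinity. It is therefore non-zero at some $w\in(\bar g,W)$.

For this $w$, the vectors $B_w(H_lZ)$ form a complex basis of $(a^\perp)^N$. Rotations about $a$ act on this space as multiplication by unit complex numbers, and other rotations move it to other planes. So the set of vectors $FB_w(H_lZ)$, with $F\in\mathrm{SO}(3)$, is symmetric about the origin and spans $(\mathbb R^3)^N$. The convex hull of a finite subset then contains a ball about the origin.

Since $\mathcal G$ is a group, the configurations $H_lZ$ can be visited in any order and repeated. Proposition 8 applies with $\mathcal K=\{E(0)\}$. ∎

For the logarithmic law, the freedom to reorder the robots removes the dependence of the speed on $N$.

**Theorem 10 (Independent path following).** *Consider the logarithmic law with $W>\pi k$. There is a constant $c^*>0$, depending only on $W/k$ and satisfying*

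$$c^*\ge\frac\pi4-\frac\pi2\ln\frac{W+\pi k}{W-\pi k}, \tag{11}$$

*with the following property. For every $0<c<c^*s$, every $\epsilon>0$, every $N\ge2$ and every separated initial configuration, there is a $T_0$ such that the swarm can follow arbitrary paths of speed at most $c$ with any sampling period $T\ge T_0$.*

*Precisely, let $\gamma_1,\dots,\gamma_N:[0,\infty)\to\mathbb R^3$ be $c$-Lipschitz, with $\gamma_i(0)=p_i(0)$. Then one admissible input yields a regular motion with*

$$p_i(mT)=\gamma_i(mT),\qquad\theta_i(mT)\le\epsilon\qquad\text{for all }i\text{ and all integers }m\ge1.$$

*Consequently, $\|p_i(t)-\gamma_i(t)\|\le(s+c)T$ for all $t\ge0$. The input on each sampling interval depends only on the state at its start and on the next waypoints.*

*Proof.* Let $\mathrm du$ be the uniform probability measure on $\mathbb S^2$, and define

$$c_w=\int_{\mathbb S^2}\max_{\phi\in\mathbb T}u^\top b_w(\phi)\,\mathrm du,\qquad c^*=\frac1s\sup_{\pi k<w<W}c_w.$$

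Rescaling time shows that $c^*$ depends only on $W/k$.

Restricting the maximum to two lags gives $c_w\ge\frac14|b_w(0)-b_w(\pi)|$. By Lemma 7, the difference $b_w(0)-b_w(\pi)$ is analytic in $w$ and tends to $2s$. It cannot vanish on an interval, so $c^*>0$.

The projection of $u$ onto a plane has mean length $\pi/4$, and

$$\ell_w=\frac1k\ln\frac{w+\pi k}{w-\pi k}.$$

Thus (9) gives (11) on letting $w\uparrow W$.

Now choose $w$ and $c'$ with $c<c'<c_w$. Let $\mathcal V$ be the set of all vectors $FB_w(Z)$, with $F\in\mathrm{SO}(3)$ and $Z$ planar. Tuples of distinct lags are dense in $\mathbb T^N$, and a maximum over $F$ is at least the average over $F$. Hence, for every $y\in(\mathbb R^3)^N$,

$$\sup_{V\in\mathcal V}\sum_iy_i^\top V_i=\max_F\sum_i\max_\phi y_i^\top Fb_w(\phi)\ge c_w\sum_i\|y_i\|.$$

A sufficiently fine finite net in the bounded set $\mathcal V$ satisfies the same inequality with $c'$ in place of $c_w$. Comparing support functions shows that its convex hull contains $\{\|d\|_\infty\le c'\}$. Write the elements of the net as $F_rB_w(Z_r)$, $r\le n$.

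Choose a planar $Z_{n+1}$ with very small lags. It has a compact neighbourhood $U$ consisting of separated configurations with all $\theta_i\le\epsilon$. By Lemmas 4 and 6, the hypotheses of Proposition 8 hold for $\mathcal K=U\cup\{E(0)\}$.

Apply that proposition on each interval $[mT,(m+1)T]$, with

$$d_i=\frac{\gamma_i((m+1)T)-\gamma_i(mT)}T.$$

Each interval ends in $U\subset\mathcal K$, so the construction continues indefinitely. ∎

**Remark.** The gain condition of Bautista and García de Marina (2025) implies $W\le\pi k/\sqrt2$, so their main theorem concerns the regime of Proposition 1. Their remark on faster references does not extend to any $W>\pi k$. There, a common reference can flatten the deployment or separate the robots without bound.

## 4. Applications and Examples

The examples in this section are analytical. For instance, (11) guarantees every speed up to $0.47s$ when $W=10\pi k$, and up to $0.75s$ when $W=100\pi k$, for swarms of any size. The bound $W$ applies to a computed signal. The robots themselves never turn faster than $\pi k$.

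### 4.1 Source Seeking From Arbitrary Initial Positions

At the sampling times, Theorem 10 makes the swarm behave like $N$ independent single integrators with bounded steps. This removes the need for a suitable initial deployment, and for a gain that is large compared with that deployment.

**Corollary 11.** *Consider $N\ge4$ robots with the logarithmic law, any gain $k>0$, and $W>\pi k$. Let the initial positions be arbitrary and the initial configuration separated.*

1. *Given a deployment $x^*$, a tolerance $\epsilon>0$ and a rate $W'<\pi k$, an admissible input produces $x=x^*$ in finite time. Afterwards, $\|x(t)-x^*\|_\infty\le\epsilon$ holds forever under every input with $\|\omega\|\le W'$.*
2. *Let $\sigma>0$ be a $C^2$ field that vanishes at infinity, has a single critical point $p_\sigma$, and obeys known bounds $\|\nabla\sigma\|\le K_1$ and $\|\nabla^2\sigma\|_2\le K_2$. There is a sampled feedback, using only the swarm's state and field readings, for which $p_i(mT)\to p_\sigma$ for every $i$. Moreover, $P(x(mT))$ is a positive multiple of $I$ for all large $m$.*

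*Proof.* For part 1, use Theorem 10 to reach $x^*$ with all $\theta_i\le\epsilon'$, and fix $r\in(W'/k,\pi)$. For $\epsilon'\le r$, inequality (5) bounds every later change of a relative position by $4s\epsilon'/\lambda$, where $\lambda$ does not depend on $\epsilon'$. Choose $\epsilon'$ small.

For part 2, fix $c$ and $T$ as in Theorem 10. Take a deployment $x^*$ with $P(x^*)=I$, and put $D=\|x^*\|_\infty$. Use the successive waypoints $y_m+r_mx_i^*$, where $y_0=p_1(0)$, $r_m=2^{-m}r_0$, and

$$y_{m+1}=y_m+hG_m,\qquad G_m=\frac1{Nr_m}\sum_i\sigma(y_m+r_mx_i^*)\,x_i^*.$$

The vector $G_m$ is a positive multiple of the estimate $L_\sigma$ of Acuaviva et al. (2024). Taylor's formula gives $\|G_m-\nabla\sigma(y_m)\|\le\frac12K_2D^3r_m$.

The first waypoints can be reached in finitely many periods. If $h\le1/K_2$ and $r_0$ are small enough, every later step has length at most $cT$. Furthermore,

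$$\sigma(y_{m+1})\ge\sigma(y_m)+\frac h2\|\nabla\sigma(y_m)\|^2-\frac h8K_2^2D^6r_m^2.$$

Choose $r_0$ so that the negative terms sum to at most half the measured value $\sigma(y_0)$. Then $y_m$ stays in a compact set and $\nabla\sigma(y_m)\to0$. Hence $y_m\to p_\sigma$. ∎

The convergence in part 2 holds at the sampling times. Between samples, a robot may move up to $sT$ from its waypoint.

### 4.2 The Sine Law

By Theorem 9, the sine law also gives a steerable swarm when $W>k$. However, its flow is the projection of a linear one, as in the reduction of Watanabe and Strogatz (1994), and this limits the speed.

**Proposition 12.** *There is an absolute constant $C$ such that, under the sine law and for every $W$, a swarm that is steerable at speed $c$ satisfies $c\le Cs/\sqrt N$.*

*Proof.* Here $A(q_0)=kq_0$. Thus $q=y/\|y\|$, where the quaternion $y$ solves the linear equation $\dot y=ky_0-\frac12\omega y$. At each time, the number $u_i=e_1^\top R_ie_1\in[-1,1]$ is therefore a ratio of two quadratic forms in $q_i(0)$. The forms are common to all robots, and the denominator is positive definite.

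Consequently, every set $\{i:u_i>\beta\}$ is cut out by a half-space from the fixed points $q_i(0)q_i(0)^\top\in\mathbb R^{10}$. Matoušek (1995) proved that any $N$ points in $\mathbb R^m$ admit signs $\varsigma_i=\pm1$ whose sum over every half-space has absolute value at most $C_mN^{1/2-1/(2m)}$. For these signs, the identity

$$u_i=-1+\int_{-1}^1\mathbf 1\{u_i>\beta\}\,\mathrm d\beta$$

gives $\sum_i\varsigma_iu_i\le C\sqrt N$ at all times and for all inputs. Requesting the mean velocities $d_i=c\,\varsigma_ie_1$ yields $Nc\le Cs\sqrt N$. ∎

## 5. Conclusion

For identical robots with a separated initial configuration, logarithmic alignment on $\mathrm{SO}(3)$ has a sharp threshold at $W=\pi k$. A slower shared direction can deform the deployment only by a bounded amount. A faster one controls every position exactly, at a speed independent of the swarm size. The same signal can therefore create a deployment for source seeking and then, at a lower rate, transport it.

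The proofs do not bound the sampling period $T_0$, and they assume exact knowledge of the state. Estimating $T_0$, handling noise and collisions, computing the signal in a distributed way, and finding the optimal speed between $c^*s$ and $s$ remain open.
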